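# Counting Decides Which Preference Structures Can Be Decoded

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured prediction model is of use only if its outputs can be decoded. When the output space is closed under reversal, comparing an arbitrary structure with its reverse gives the $z$-approximation factor $1/2$. We ask how far the space of permutations must be enlarged before this trivial factor can be beaten, and we answer the question for every hereditary enlargement. There are two cases:

(i) The space has at least $2^{\lfloor n^2/4\rfloor}$ structures on $n$ labels. It can then be decoded in polynomial time with factor $3/8$.

(ii) The space has $2^{o(n^2)}$ structures. Under the Unique Games Conjecture, every factor below $1/2$ is then NP-hard.

Under the same conjecture, $3/8$ cannot be improved in general, and the optimal factor for partial orders is $1/4$. Case (ii) follows from a strengthening of the hardness of maximum acyclic subgraph: even if some ranking explains almost all of the given preferences, it is hard to find *any* relation of bounded VC dimension that does noticeably better than chance.

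## 1 Introduction

In label ranking, a model assigns a weight to every ordered pair of labels and predicts the permutation with the largest score. Applications often call for more flexible outputs, such as rankings with ties, interval orders or partial orders.

Vembu (2009) showed that such models can be trained without inference whenever certain counting problems on the output space are tractable, and proposed relaxing the space to a superset when they are not. For prediction, he gave a decoder for all *sibling systems*. In our setting it guarantees only a non-negative score.

### 1.1 Why Relax Permutations?

For permutations, this guarantee cannot be improved to any constant fraction of the optimum (Guruswami et al., 2008, under the Unique Games Conjecture). For arbitrary asymmetric relations, exact decoding is trivial, since every pair is decided separately. Decoding therefore becomes possible somewhere between the two. One might hope for a modest relaxation that keeps most of the structure of a ranking and is easy to decode. We show that there is none.

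### 1.2 Goals and Contributions

**A dichotomy for decoding.** Whether the trivial decoder can be beaten depends only on the size of the output space (Theorem 1). The optimal factors include the following; smaller is better.

| Output space | Optimal factor |
|---|---|
| Weak orders, semiorders, interval orders, series-parallel orders, posets of bounded dimension or width | $1/2$ |
| Permutations together with posets of height two | $3/8$ |
| All posets | $1/4$ |

**Hardness against all relations of bounded VC dimension.** Theorem 7 allows the output to be cyclic or intransitive. It covers, for example, majority votes of a fixed number of rankings. It also covers every rule that embeds the labels in a fixed dimension and compares two labels by the sign of a polynomial of fixed degree.

**An inequality for correlated inputs.** Our main tool is Theorem 5. If a relation of bounded VC dimension rarely holds for two independent strings, then it rarely holds for two noisy correlated strings, however long they are.

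### 1.3 Bibliographical Notes

The closest result is the theorem of Guruswami et al. (2008, 2011), which is Theorem 7 restricted to linear orders. The extension is not a formal consequence. An oriented graph without undirected four-cycles has VC dimension at most two, so on such an instance the input itself is a perfect solution.

Our reduction follows the long code template of Khot et al. (2007). Like Charikar et al. (2007) and Guruswami et al., it uses steps on many scales. We treat influential coordinates as Dinur et al. (2009) do.

Relations of bounded VC dimension are known to be close to step functions under product distributions (Kremer et al., 1999; Alon et al., 2007). The extension of Jain and Zhang (2009) to correlated inputs depends on their mutual information, which here grows with the length of the strings. Theorem 5 avoids this dependence by combining chaining (Dudley, 1978) with hypercontractivity. Lemma 6 is in the spirit of reductions from the indexing problem (Jayram et al., 2008).

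The jump in the size of hereditary classes goes back to Alekseev (1992) and Bollobás and Thomason (1997), and Lemma 2 is the version of it that we need. Directed cuts were used to obtain a quarter of the optimum over transitive relations by Chakraborty et al. (2018) and Irmai et al. (2025). For posets this gives the factor $3/8$, the best previously published that we know of. The order used in Proposition 4 is the order of formal balls (Edalat and Heckmann, 1998).

### 1.4 Outline

Section 2 states the problem and the results that we cite. Section 3 contains the algorithms. Section 4 develops the tools for the hardness results of Section 5.

## 2 Preliminaries

### 2.1 Problem Setting

Let $\Sigma$ be a finite set of labels. A *partial tournament* is an asymmetric relation $y\subseteq\Sigma\times\Sigma$. Following Vembu (2009, Section 4.3), let $\psi_{uv}(y)$ be $1$ if $(u,v)\in y$, $-1$ if $(v,u)\in y$, and $0$ otherwise. Given rational weights $w$, decoding asks to maximise
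$$f(y)=\sum_{u,v}w_{uv}\psi_{uv}(y).$$

**Definition.** A *preference space* $\mathcal Y$ is a class of partial tournaments that contains all permutations (strict linear orders) and is closed under renaming labels, deleting labels and reversal. Its members on $[n]=\{1,\dots,n\}$ form the set $\mathcal Y_n$.

An output $\hat y$ has $z$-approximation factor $\nu$ if $f(\hat y)\ge(1-\nu)\max f+\nu\min f$. Reversal negates $f$, so this means
$$f(\hat y)\ge(1-2\nu)\max f .$$

**Theorem 1.** *Every preference space satisfies exactly one of the following.*

*(i) $|\mathcal Y_n|\ge 2^{\lfloor n^2/4\rfloor}$ for all $n$, and there is a deterministic polynomial time decoder with factor $3/8$.*

*(ii) $|\mathcal Y_n|=2^{o(n^2)}$, and under the Unique Games Conjecture decoding with any constant factor $\nu<1/2$ is NP-hard.*

### 2.2 VC Dimension

We identify a relation with its $0/1$ matrix. Its *VC dimension* is the largest number of columns that are *shattered*, meaning that the rows realise all patterns on them. Linear orders have VC dimension at most one. For a matrix of VC dimension at most $d$, where $d\ge1$, we use three facts.

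- **(V1)** The rows realise at most $(k+1)^d$ patterns on any $k$ columns (Sauer, 1972).
- **(V2)** For every distribution on the columns and every $\eta\in(0,1]$, there are at most $c_d\eta^{-d}$ rows such that each row differs from one of them with probability at most $\eta$. Here $c_d$ depends only on $d$ (Haussler, 1995).
- **(V3)** The transpose has VC dimension less than $2^{d+1}$ (Assouad, 1983).

Deleting or repeating rows or columns does not increase the VC dimension. By (V1), the symmetric difference of two such matrices has VC dimension bounded in terms of $d$.

### 2.3 Product Spaces

Let $\Omega$ be a finite set with the uniform measure. For a scalar or vector valued function $g$ on $\Omega^R$, let $E_ig$ be its average over coordinate $i$. Define
$$T_\rho=\prod_i\bigl(\rho I+(1-\rho)E_i\bigr),\qquad \operatorname{Inf}_i(g)=\|g-E_ig\|_2^2 .$$
The operator $T_\rho$ multiplies the degree $j$ part of a function by $\rho^j$. Hence, if $\|g\|_2\le1$,
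$$\sum_i\operatorname{Inf}_i(T_\rho g)\le\max_j j\rho^{2j}\le\frac1{1-\rho}.\tag{1}$$

Fix a real orthonormal basis $1=\chi_0,\chi_1,\dots$ of the functions on $\Omega$. Every $g$ is a multilinear polynomial in the $\chi_j(x_i)$, $j\ge1$. Replacing these by independent standard Gaussians gives the *Gaussian version* $g^G$, which has the same $L^2$ norm.

- **Hypercontractivity** (O'Donnell, 2014, Chapter 10). For every $\Omega$ and $1<p<2$ there is $s_0>0$ such that $\|T_sg\|_2\le\|g\|_p$ for all $0\le s\le s_0$, all $R$ and all $g:\Omega^R\to\mathbb R$.
- **Invariance** (Mossel et al., 2010, Theorem 3.20). For every $\Omega$, $0<\rho<1$ and $\delta>0$ there is $\tau_0>0$, independent of $R$, with the following property. If $g:\Omega^R\to[0,1]$ and all influences of $T_\rho g$ are at most $\tau_0$, then $\mathbb E\operatorname{dist}\bigl((T_\rho g)^G,[0,1]\bigr)^2\le\delta$.

### 2.4 Unique Games

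A *unique game* consists of disjoint finite sets $\mathcal A,\mathcal B$ and a distribution on constraints $(a,b,\sigma)$, where $a\in\mathcal A$, $b\in\mathcal B$ and $\sigma$ permutes $[R]$. An assignment $\ell:\mathcal A\cup\mathcal B\to[R]$ satisfies the constraint if $\sigma(\ell(b))=\ell(a)$. The *value* is the largest probability of satisfying a random constraint.

The Unique Games Conjecture (UGC; Khot, 2002) states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof has been announced (OpenAI, 2026), which would make our hardness results unconditional. We keep the assumption explicit.

## 3 Approximate Decoding

### 3.1 Decoding Large Spaces

We first show that a space of unbounded VC dimension contains a simple family in which many pairs can be chosen freely.

**Lemma 2.** *Suppose that the members of a preference space $\mathcal Y$ have unbounded VC dimension. Then there are $\alpha\in\{0,-1\}$ and $\alpha_1,\alpha_2\in\{-1,0,1\}$ with the following property. Whenever $\Sigma$ is split into two sequences $(u_i)$ and $(v_j)$, the space contains every partial tournament with*
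$$\psi_{u_iu_j}=\alpha_1,\quad\psi_{v_iv_j}=\alpha_2\quad(i<j),\qquad \psi_{u_iv_j}\in\{1,\alpha\}\quad(\text{all }i,j).$$

*Proof.* There are finitely many triples, and labels may be deleted. It therefore suffices to find, for each $n$, a triple that works for two sequences of length $n$.

Let $N$ be a large power of two, and let $G$ be the $0/1$ form of an $N\times N$ Hadamard matrix. The sum of $G-1/2$ over any rectangle is at most $N^{3/2}$ in absolute value.

Take a member of $\mathcal Y$ with $2N+1$ shattered columns, and let $V$ consist of $N$ of them. Every pattern on $V$ is realised by more than $2N$ rows. We can thus choose an $N$-set $U$ disjoint from $V$ on which the matrix $[\psi_{uv}=1]_{u\in U,v\in V}$ equals $G$. Some $\alpha\in\{0,-1\}$ is the value of $\psi$ on at least a fifth of $U\times V$.

Let $L$ be the three-colour Ramsey number for cliques of size $n$. Draw $L$ elements from each of $U$ and $V$, independently and uniformly. By two applications of Jensen's inequality, all $L^2$ cross values equal $\alpha$ with probability at least $5^{-L^2}$. Each of the two sequences contains a subsequence of length $n$ on which $\psi$ is constant on increasing pairs. By the pigeonhole principle, there are $\alpha_1,\alpha_2$ such that $n$ independent draws from each side satisfy
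$$\psi_{u_iu_j}=\alpha_1,\quad\psi_{v_iv_j}=\alpha_2\quad(i<j),\qquad\psi_{u_iv_j}=\alpha\quad(\text{all }i,j)$$
with probability at least some $c>0$ depending only on $n$.

Let $J\subseteq[n]^2$ be the set of positions at which the value $1$ is wanted. Remove the cross conditions at $J$, which does not decrease the probability. Then add the conditions $G(u_i,v_j)=1$ for $(i,j)\in J$, one at a time. When all other draws are fixed, the conditions already present confine $(u_i,v_j)$ to a rectangle. Each addition therefore halves the probability, up to an error of $N^{-1/2}$.

The final probability is at least $c2^{-n^2}-2N^{-1/2}$. For large $N$ this exceeds the probability of a repeated draw, so the desired structure occurs. ∎

**Proposition 3.** *If the members of $\mathcal Y$ have unbounded VC dimension, then case (i) of Theorem 1 holds.*

*Proof.* The bound on $|\mathcal Y_n|$ follows from Lemma 2 with a balanced split.

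The score depends only on the differences $w_{uv}-w_{vu}$, so we may assume $\min(w_{uv},w_{vu})=0$ for all pairs. Then $\max f\le W:=\sum w_{uv}$.

A uniformly random split $\Sigma=U\cup V$ has expected weight $W/4$ on $U\times V$. Find a split with at least this weight by the method of conditional expectations. For $(u,v)\in U\times V$, put $\psi_{uv}=1$ if $w_{uv}>0$, and $\psi_{uv}=\alpha$ otherwise. Since $\alpha\le0$, the cross pairs contribute at least $W/4$.

Order both sides arbitrarily and complete the structure as in Lemma 2. Reversing the two sequences negates the contribution of the remaining pairs, so one of the two choices has score at least $W/4$. This is the factor $3/8$. ∎

The algorithm depends on $\mathcal Y$ only through the triple of Lemma 2, and it needs no membership test.

### 3.2 Decoding Partially Ordered Sets

For posets, the guaranteed fraction of the optimum can be doubled.

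**Proposition 4.** *Posets can be decoded in deterministic polynomial time with factor $1/4$.*

*Proof.* Solve the linear program that maximises $\sum_{u\ne v} w_{uv}(2x_{uv}-1)$ subject to
$$x_{uv}\ge0,\qquad x_{uv}+x_{vu}=1,\qquad x_{uv}+x_{vt}-x_{ut}\le1$$
for distinct $u,v,t$. For a poset, the point $x=(1+\psi)/2$ is feasible. Indeed, the last constraint reads $\psi_{uv}+\psi_{vt}+\psi_{tu}\le1$, and if two of these terms are $1$ then the third is $-1$. The optimum is therefore at least $\max f$.

Let $x$ be optimal, draw independent uniform $\theta_u\in[0,1]$, and put
$$(u,v)\in y\iff\theta_v-\theta_u>1-x_{uv}.$$
This relation is asymmetric, because $\theta$ increases along it. It is transitive, because $(1-x_{uv})+(1-x_{vt})\ge1-x_{ut}$. Moreover,
$$\mathbb E[\psi_{uv}(y)\mid\theta_u]=(x_{uv}-\theta_u)_+-(\theta_u-x_{uv})_+=x_{uv}-\theta_u .$$
Hence $\mathbb E\psi_{uv}(y)=x_{uv}-1/2$, and $\mathbb Ef(y)$ is exactly half the optimum of the program.

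To derandomise, fix the $\theta_u$ in turn. By the last display, the conditional expected score is affine in the next variable between at most $2|\Sigma|$ rational breakpoints. The best midpoint of the resulting intervals is at least as good as the average. Each step at most doubles the common denominator. ∎

## 4 Relations on Correlated Inputs

### 4.1 Rare Relations Remain Rare

Let $\mu$ be a distribution on $\Omega\times\Omega$ with uniform marginals, and let $(Pg)(x)=\mathbb E_\mu[g(x')\mid x]$. For $r\in[0,1]$, define a distribution $\mu_r$ on pairs $(x,x')\in\Omega^R\times\Omega^R$ as follows. Independently for each $i$, the pair $(x_i,x_i')$ is drawn from $\mu$ with probability $r$, and uniformly otherwise. Thus $\mu_0$ is uniform, and
$$\mathbb E_{\mu_r}[g(x)h(x')]=\langle g,P_rh\rangle,\qquad P_r=T_{\sqrt r}\,P^{\otimes R}\,T_{\sqrt r}.$$
The operators $P^{\otimes R}$ and $P_r$ are contractions and commute with every $E_i$.

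For large $R$, the distributions $\mu_r$ and $\mu_0$ are in general almost mutually singular. Relations of bounded VC dimension cannot witness this.

**Theorem 5.** *For every $\Omega$, $d$ and $r<1$ there are $C>0$ and $c\in(0,1]$, independent of $\mu$ and $R$, such that every $D\subseteq\Omega^R\times\Omega^R$ of VC dimension at most $d$ satisfies*
$$\mu_r(D)\le C\,\mu_0(D)^c .$$

*Proof.* We first treat weak correlation. Put $\kappa=1/(4d+2)$, and apply hypercontractivity with $p=1/(1-\kappa)$. This gives $r_0\in(0,1)$ such that, for $s\le r_0$, every rectangle satisfies
$$\mu_s(U\times V)\le\|T_{\sqrt s}1_U\|_2\,\|T_{\sqrt s}1_V\|_2\le\mu_0(U\times V)^{1-\kappa}.$$
A relation $E$ with at most $N$ distinct rows is a disjoint union of at most $N$ rectangles. By concavity,
$$\mu_s(E)\le N^\kappa\mu_0(E)^{1-\kappa}.\tag{2}$$

We may assume $D\ne\emptyset$. Choose an integer $J\ge0$ with $2^{-J-1}<\mu_0(D)\le2^{-J}$. For $j\ge J$, use (V2) to replace each row of $D$ by a representative within uniform distance $2^{-j}$. The resulting relation $D_j$ has at most $c_d2^{jd}$ distinct rows, and $D_j=D$ for large $j$. Hence
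$$D\subseteq D_J\cup\bigcup_{j\ge J}(D_j\,\triangle\,D_{j+1}).$$
The $j$th symmetric difference has at most $c_d^22^{(2j+1)d}$ distinct rows and $\mu_0$-measure at most $2^{1-j}$. The relation $D_J$ obeys the same bounds with $j=J$. Since $2d\kappa-(1-\kappa)=-1/2$, inequality (2) gives
$$\mu_s(D)\le O_d(1)\sum_{j\ge J}2^{-j/2}\le C_1\sqrt{\mu_0(D)}\qquad(s\le r_0),\tag{3}$$
where $C_1\ge1$ depends only on $d$.

We now increase the correlation in small steps. Let $0\le t<t'\le r$, and suppose that $s=(t'-t)/(1-t)\le r_0$. Freeze each coordinate independently with probability $t$, and draw the frozen pairs from $\mu$. Completing the other coordinates according to $\mu_0$ gives $\mu_t$, while completing them according to $\mu_s$ gives $\mu_{t'}$.

Given the frozen coordinates and their values, $D$ restricts to a submatrix $D'$, which again has VC dimension at most $d$. By (3) and Jensen's inequality,
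$$\mu_{t'}(D)=\mathbb E\,\mu_s(D')\le C_1\sqrt{\mathbb E\,\mu_0(D')}=C_1\sqrt{\mu_t(D)}.$$
We can pass from $0$ to $r$ in $L=\lceil1/(r_0(1-r))\rceil$ equal steps. The theorem follows with $C=C_1^2$ and $c=2^{-L}$. ∎

### 4.2 Small Changes of Covariance

Let $\Delta_K$ be the simplex of probability vectors in $\mathbb R^K$. It is essential that the following bound does not depend on $K$.

**Lemma 6.** *Let $0<\rho<1$ and $k\in\mathbb N$. Let $S,A$ be $n\times n$ matrices whose operator norms satisfy $\|S\|\le\rho$ and $\|A\|\le(1-\rho)/\sqrt k$. Let $g,h:\mathbb R^n\to\Delta_K$ be measurable, and let $F\in\{0,1\}^{K\times K}$ have VC dimension at most $d$. Put $Q_\pm=\mathbb E[g(X)^\top Fh(X')]$, where $X,X'$ are jointly Gaussian standard vectors with $\mathbb E[XX'^\top]=S\pm A$. Then*
$$Q_+-Q_-\le2\sqrt{2d\ln(k+1)/k}.$$

*Proof.* Take independent uniform signs $\xi_1,\dots,\xi_k$ and independent standard Gaussian vectors $Z,Z_1,\dots,Z_k$. Define
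$$X'_j=\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_j,\qquad X=\frac{SZ}{\sqrt\rho}+\sum_{j=1}^k\frac{\xi_jAZ_j}{\sqrt{1-\rho}}+Z_0 .$$
Here $Z_0$ is an independent centred Gaussian vector with covariance
$$I-\frac{SS^\top}{\rho}-\frac{kAA^\top}{1-\rho},$$
which is positive semidefinite by assumption. Given the signs, $X$ and $X_j'$ are standard and have cross-covariance $S+\xi_jA$.

Draw a row $i$ from $g(X)$ and columns $c_j$ from $h(X'_j)$, independently given the vectors. Then
$$\mathbb E\Bigl[\frac1k\sum_j\xi_jF_{ic_j}\Bigr]=\frac{Q_+-Q_-}2 .$$
The tuple of columns is independent of the signs. Given the columns, (V1) leaves at most $(k+1)^d$ possibilities for $(F_{ic_j})_j\in\{0,1\}^k$. For each possibility, the signed average is sub-Gaussian with variance proxy $1/k$. The expected maximum is therefore at most $\sqrt{2d\ln(k+1)/k}$. ∎

## 5 Hardness Results

Let $w$ be a probability distribution on $\Sigma\times\Sigma$. The *advantage* of a relation $M$ is
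$$\operatorname{adv}(M)=\mathbb E_{(u,v)\sim w}\,[M(u,v)-M(v,u)].$$
For a partial tournament, this is its score $f$.

**Theorem 7.** *Assume the UGC. For all $d\ge1$ and $\epsilon>0$, it is NP-hard to distinguish, given $w$, between the following cases.*

- *Yes: some permutation has advantage at least $1-\epsilon$.*
- *No: every relation of VC dimension at most $d$ has advantage at most $\epsilon$.*

By (V3), after enlarging $d$ it suffices to treat relations $M$ for which both $M$ and $M^\top$ have VC dimension at most $d$. We may also assume that $\epsilon<1$ is rational. We first describe the distribution used in the reduction and prove a lemma about it.

### 5.1 Harmonic Steps

Put $\rho=1-\epsilon/12$, and choose $k$ with $2\sqrt{2d\ln(k+1)/k}\le\epsilon/4$. Write $H_m=\sum_{s\le m}1/s$, and choose $m\ge8/\epsilon$ so large that
$$\beta:=5/H_m\le(1-\rho)/\sqrt k .$$
Let $\Omega=\mathbb Z_{m^2}$. Let $\mu$ be the law of $(x,x+s)$, where $x$ is uniform and, independently, $s\in[m]$ has probability $1/(sH_m)$.

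The operator $P$ is circulant. Its eigenvalues have the form $H_m^{-1}\sum_{s\le m}e^{\mathrm is\theta}/s$ with $|\theta|\le\pi$. For $\theta\neq0$, the terms with $s\le1/|\theta|$ differ from $1/s$ by at most $1$ in total. By summation by parts, the other terms have a sum of modulus at most $|\theta|/|\sin(\theta/2)|\le\pi$. Since $1+\pi<5$,
$$\text{every eigenvalue of }P\text{ is within }\beta\text{ of }[0,1],\qquad\text{so}\qquad\|(P-P^\top)/2\|\le\beta.\tag{4}$$

**Lemma 8.** *For every $K$ there is $\tau>0$, independent of $R$, with the following property. Let $g,h:\Omega^R\to\Delta_K$ satisfy $\min\{\operatorname{Inf}_i(T_\rho g),\operatorname{Inf}_i(T_\rho h)\}\le\tau$ for all $i$. Then every $F\in\{0,1\}^{K\times K}$ of VC dimension at most $d$ satisfies*
$$\mathbb E_{(x,x')\sim\mu_{\rho^3}}\bigl[g(x)^\top Fh(x')-g(x')^\top Fh(x)\bigr]\le\epsilon/2 .$$

*Proof.* Put $p=T_\rho g$ and $q=T_\rho h$. Define
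$$B_+(p,q)=\sum_{j,j'}F_{jj'}\langle p_j,P_\rho q_{j'}\rangle,$$
and define $B_-$ in the same way with $P_\rho^\top$. As $P_{\rho^3}=T_\rho P_\rho T_\rho$, the expectation in the statement is $B_+(p,q)-B_-(p,q)$. Both bilinear forms have norm at most $K$.

*Removing influential coordinates.* Let $\tau_0>0$ be chosen below. Let $I$ be the set of coordinates with influence above $\tau_0$ on $p$ or on $q$. By (1), $|I|\le2/((1-\rho)\tau_0)$. Since $E_i$ is an orthogonal projection commuting with $P_\rho$,
$$|B_\pm(p,q)-B_\pm(E_ip,E_iq)|=|B_\pm(p-E_ip,\,q-E_iq)|\le K\sqrt\tau .$$
Averaging does not increase influences. Averaging both functions over all coordinates in $I$ thus changes each form by at most $K|I|\sqrt\tau$. The resulting functions $\bar p,\bar q$ are images under $T_\rho$ of $\Delta_K$-valued functions, and all their influences are at most $\tau_0$.

*Passing to Gaussians.* The components of $\bar p^G$ sum to one identically. A vector with sum one is at distance at most twice the sum of its negative parts from $\Delta_K$. Put $\delta=\epsilon/(32K)$, and apply the invariance principle to each component. For a suitable $\tau_0$, independent of $R$, both $\bar p^G$ and $\bar q^G$ are then within $\delta$ in $L^2$ of their pointwise projections onto $\Delta_K$.

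Consider the block diagonal matrix with $R$ blocks $(\rho\langle\chi_j,P\chi_{j'}\rangle)_{j,j'\ge1}$. Let $S$ and $A$ be its symmetric and antisymmetric parts. Then $\|S\|\le\rho$, and $\|A\|\le\beta$ by (4).

The expected product of two multilinear monomials factorises over the coordinates and depends only on first and second moments. Hence
$$B_\pm(\bar p,\bar q)=\mathbb E[\bar p^G(X)^\top F\bar q^G(X')]$$
when the cross-covariance is $S\pm A$. Projecting both functions onto $\Delta_K$ changes each expectation by at most $2K\delta$. Lemma 6 now gives
$$B_+(p,q)-B_-(p,q)\le\epsilon/4+4K\delta+2K|I|\sqrt\tau .$$
The second term is $\epsilon/8$, and the third is at most $\epsilon/8$ for sufficiently small $\tau$. ∎

### 5.2 The Reduction

*Proof of Theorem 7.* We start from a unique game whose parameter $\zeta\le\epsilon/16$ will be chosen last. Let $\Sigma=\mathcal B\times\Omega^R$, and write $(x\circ\sigma)_i=x_{\sigma(i)}$. The distribution $w$ is generated as follows.

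1. Draw $a\in\mathcal A$ from its marginal distribution.
2. Draw two constraints $(a,b,\sigma)$ and $(a,b',\sigma')$, independently given $a$.
3. Draw $(x,x')\sim\mu_{\rho^3}$, and output the pair $\bigl((b,x\circ\sigma),(b',x'\circ\sigma')\bigr)$.

Since $\Omega$ and $R$ are fixed, $w$ can be computed in polynomial time.

*Completeness.* Suppose that $\ell$ has value at least $1-\zeta$. Sort the labels $(b,x)$ by $x_{\ell(b)}\in\{0,\dots,m^2-1\}$, breaking ties arbitrarily. If both constraints are satisfied, the two keys are $x_{\ell(a)}$ and $x'_{\ell(a)}$. The second key is larger unless this coordinate was drawn uniformly or its step wrapped around. The pair therefore fails to point forwards with probability at most
$$2\zeta+(1-\rho^3)+1/m\le\epsilon/2 .$$
The advantage is at least $1-\epsilon$.

*Soundness.* Suppose that $M$ and $M^\top$ have VC dimension at most $d$ and that $\operatorname{adv}(M)>\epsilon$. The two constraints are exchangeable, so for every relation
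$$\operatorname{adv}(M)=\mathbb E\Bigl[M\bigl((b,x\circ\sigma),(b',x'\circ\sigma')\bigr)-M\bigl((b,x'\circ\sigma),(b',x\circ\sigma')\bigr)\Bigr].\tag{5}$$

We first simplify $M$. Let $\eta>0$ and $K=\lceil c_d\eta^{-d}\rceil$. For each $b$, apply (V2) to the rows $(b,x)$. The distribution on columns $(b',x')$ takes $b'$ from its conditional law given $b$, and $x'$ uniform. This gives a map $\phi_b:\Omega^R\to\Omega^R$ with at most $K$ values, and we replace row $(b,x)$ by row $(b,\phi_b(x))$.

Apply the same procedure to the columns of the resulting matrix, obtaining maps $\phi'_{b'}$. The final matrix is
$$M'\bigl((b,x),(b',x')\bigr)=M\bigl((b,\phi_b(x)),(b',\phi'_{b'}(x'))\bigr).$$
It has VC dimension at most $d$. When $x$ and $x'$ are *independent* and uniform, it differs from $M$ with probability at most $2\eta$.

Fix the two constraints. The pairs $(x,x')$ for which $M$ and $M'$ differ at $\bigl((b,x\circ\sigma),(b',x'\circ\sigma')\bigr)$ form a relation whose VC dimension is bounded in terms of $d$ alone. Apply Theorem 5 to this relation, once for $\mu$ and once for the transpose of $\mu$. Averaging over the constraints with Jensen's inequality, we obtain from (5) that
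$$|\operatorname{adv}(M)-\operatorname{adv}(M')|\le2C(2\eta)^c .$$
The constants $C$ and $c$ do not depend on $\eta$ or $R$. Choose $\eta$ so that this bound is at most $\epsilon/4$. This fixes $K$, and hence the $\tau$ of Lemma 8, independently of $R$.

Now $\operatorname{adv}(M')>3\epsilon/4$. With probability more than $\epsilon/4$ over the two constraints, the conditional expectation in (5) for $M'$ therefore exceeds $\epsilon/2$.

Encode the values of $\phi_b$ and $\phi'_{b'}$ by vertices of $\Delta_K$. The conditional expectation then has the form in Lemma 8, with $g(x)=\phi_b(x\circ\sigma)$ and $h(x')=\phi'_{b'}(x'\circ\sigma')$. The matrix $F$ is the submatrix of $M$ on the representatives, with rows and columns repeated if there are fewer than $K$.

Let $L_b$ and $L'_{b'}$ be the sets of coordinates with influence above $\tau$ on $T_\rho\phi_b$ and $T_\rho\phi'_{b'}$, respectively. By (1), each has at most $1/((1-\rho)\tau)$ elements. By Lemma 8,
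$$\Pr\bigl[\sigma(L_b)\cap\sigma'(L'_{b'})\ne\emptyset\bigr]>\epsilon/4 .$$

Assign to each $b$ a random element of $L_b$. For each $a$, draw a constraint $(a,b',\sigma')$ and assign to $a$ a random element of $\sigma'(L'_{b'})$. Use an arbitrary value when a set is empty. The expected value of this assignment is at least $(\epsilon/4)(1-\rho)^2\tau^2$. Choosing $\zeta$ below this constant completes the proof. ∎

### 5.3 Consequences for Decoding

*Proof of Theorem 1.* The two bounds on $|\mathcal Y_n|$ exclude each other. By Proposition 3, it remains to consider a space whose members have VC dimension at most some $d$.

Fix $\eta<1/2$ and let $K=\lceil c_d\eta^{-d}\rceil$. By (V2), a member of $\mathcal Y_n$ is described by $K$ rows, a representative for each row, and at most $\eta n$ corrections in each row. With $\mathrm h$ denoting binary entropy,
$$\log_2|\mathcal Y_n|\le Kn+n\log_2K+\mathrm h(\eta)n^2 .$$
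As $\eta$ is arbitrary, $|\mathcal Y_n|=2^{o(n^2)}$.

The space contains all permutations. A decoder with factor $\nu<1/2$ therefore returns a score of at least $(1-2\nu)(1-\epsilon)$ in the Yes case of Theorem 7. In the No case its score is at most $\epsilon$. For small $\epsilon$, this distinguishes the two cases. ∎

We say that a poset has *height two* if it has no chain of three elements.

**Corollary 9.** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$.*

*(a) A preference space consisting of posets can be decoded in polynomial time with some factor below $1/2$ if and only if it contains all posets of height two.*

*(b) For the space of all posets, the optimal factor is $1/4$.*

*(c) For the space consisting of the permutations and the posets of height two, the optimal factor is $3/8$.*

*Proof.* (a) The posets of height two have unbounded VC dimension. Conversely, if the VC dimension is unbounded, transitivity forces $\alpha=\alpha_1=\alpha_2=0$ in Lemma 2. The lemma then supplies all posets of height two.

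(b) Proposition 4 gives the algorithm. For the lower bound, use Theorem 7 with $d=1$. In the No case, a poset $y$ with linear extension $z$ satisfies
$$f(y)\le\Pr_w[(u,v)\in z]\le\frac{1+\operatorname{adv}(z)}2\le\frac{1+\epsilon}2 .$$
In the Yes case, $\max f\ge1-\epsilon$. No fraction of the optimum above one half can therefore be guaranteed.

(c) Proposition 3 gives the algorithm. For the lower bound, use the same instances. A poset of height two is contained in $U\times(\Sigma\setminus U)$ for some $U$. Fix $a$, and put $g(x)=\Pr[(b,x\circ\sigma)\in U\mid a]$. The conditional weight of $U\times(\Sigma\setminus U)$ is $\langle g,P_{\rho^3}(1-g)\rangle$.

The characters of $\Omega^R$ diagonalise $P_{\rho^3}$. Each eigenvalue is $\rho^{3j}$ times a product of $j$ eigenvalues of $P$. By (4), it lies within $j\rho^{3j}\beta\le\beta/(1-\rho)\le\epsilon$ of $[0,1]$. Hence
$$\langle g,P_{\rho^3}(1-g)\rangle\le\mathbb Eg\,(1-\mathbb Eg)+\epsilon\le1/4+\epsilon .$$
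In the No case, permutations have score at most $\epsilon$, so $\max f\le1/4+\epsilon$. In the Yes case, $\max f\ge1-\epsilon$. No fraction of the optimum above one quarter can therefore be guaranteed. ∎

Each space in the first row of the table in Section 1.2 omits some poset of height two, so part (a) applies to it.

## 6 Conclusions

We have determined which hereditary relaxations of the permutations admit a non-trivial decoder. Under the UGC, they are exactly those large enough to store an arbitrary bipartite pattern, and no optimal factor lies strictly between $3/8$ and $1/2$.

We point to two directions for future research.

**Factors of large spaces.** We found the optimal factor for two large spaces. It would be interesting to know which other values in $[0,3/8]$ occur.

**Growing dimension.** Theorem 7 treats constant VC dimension. Hazan et al. (2012) learn permutations efficiently using matrices whose factorisation norm grows logarithmically with the number of labels. We do not know how fast the VC dimension must grow before a constant advantage becomes attainable.
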